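\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{Proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Tensor Ranks, Plane Waves, and Parametric Transport Equations:\\ the Exponent $2/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a transport equation whose Lipschitz convection field depends affinely on $d$ parameters, with weights of total mass one. Deep networks are known to approximate the solution to accuracy $\e$ at a cost polynomial in $d$ and $1/\e$. We determine the cost of the same task in low-rank tensor formats. Up to powers of $\log(1/\e)$, the logarithm of the worst-case rank is $\min\{d,\e^{-2/5}\}$. The upper bound holds for the canonical rank in the uniform norm, so this rank is bounded independently of $d$. The lower bound holds in mean square, in one space dimension, for every dimension tree, and also after quantization. For weights decaying like $j^{-\alpha}$ the exponent becomes $2/(2\alpha+3)$, against $1/\alpha$ for sparse Legendre expansions. In contrast to elliptic problems, no algebraic decay of the weights gives either method an algebraic rate. The upper bounds come from a randomized Picard iteration whose transition probabilities are short trigonometric sums or polynomials of low degree.
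\end{abstract}

\section{What this is about}\label{sec:intro}

{\bf Background:} A coefficient that is affine in parameters $y_1,y_2,\ldots$ is a very simple tensor. At each point in space and time it has rank at most two across any splitting of the parameters. For elliptic problems much of this simplicity passes to the solution. If the influence of $y_j$ decays algebraically, sparse polynomial expansions converge at algebraic rates that do not depend on the number of parameters \cite{CD}. They are compared with low-rank expansions in \cite{BCD}, which also contains algebraic lower bounds for ranks. A heredity theorem for tensor-sparse data in many space dimensions is proved in \cite{DDGS}. For ordinary differential equations, sparse polynomial rates are available under holomorphy assumptions \cite{HS}.

Transport equations with Lipschitz data offer no holomorphy. Laakmann and Petersen \cite{LP} approximate their solutions by neural networks, at rates that deteriorate with the number of parameters. Dahmen \cite{Da} showed that these equations do preserve {\em compositional} sparsity. For affine fields in $m$ space dimensions, with $d$ parameters whose weights sum to one, he approximates the characteristics uniformly to accuracy $\e$ by deep networks of size
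\begin{equation}\label{dnn}
\lesssim d\,\e^{-(m+1)}\log^2(1/\e),
\end{equation}
see \cite[(1.1)]{Da}.

One aim of \cite{Da} is to identify model classes on which networks succeed while established methods fail. The performance of those methods on this class is not determined there. The familiar obstruction, slow decay of Kolmogorov widths \cite{OR}, concerns the separation of $x$ from $y$. For Lipschitz solutions that separation needs only $O(\e^{-m})$ terms, whatever $d$ is. Any serious difficulty must therefore lie in separating the parameters {\em from each other}. Failure is not a foregone conclusion: Bachmayr, Nouy and Schneider \cite{BNS} show that tree tensor networks compete with deep networks on compositions that follow a tree of moderate depth. Time stepping is not of that form, since it reads every parameter at every step.

\medskip\noindent
{\bf Objectives:} We ask
\begin{quote}
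{\em how much of the low rank of an affine convection field survives in the solution?}
\end{quote}
For the class behind \eqref{dnn}, the worst-case rank $r$ needed for accuracy $\e$ turns out to satisfy
\[
\log r=\min\{d,\e^{-2/5}\}\qquad\text{up to powers of }\log(1/\e).
\]
We also find the corresponding order for every individual weight sequence and every H\"older exponent in time, and the order for sparse polynomials under algebraic decay. To our knowledge, neither a rank bound independent of $d$ nor a superpolynomial lower bound was known for this class.

Several tools are borrowed. The Fej\'er estimator in Lemma \ref{lem:query} is the output law of quantum phase and amplitude estimation \cite{BHMT}. Reading the expected output of such a procedure as an approximant of low degree or low rank goes back to \cite{BBCMW,BW}. Kacewicz \cite{Ka} solves initial value problems by a coarse approximation followed by quantum estimation of the residual. This is the closest precedent for Lemma \ref{lem:fine}, although he counts evaluations of a single right-hand side. The random sketch in Lemma \ref{lem:coarse} is that of Alon, Matias and Szegedy \cite{AMS}. The lower bound uses a bent function \cite{Ro} and the spectral method familiar from communication complexity. No knowledge of quantum computation is needed below.

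\medskip\noindent
{\bf Layout:} The formats are defined in \S\,\ref{sec:formats} and the equations in \S\,\ref{sec:model}. The results are stated in \S\,\ref{sec:main} and discussed in \S\,\ref{sec:comments}. Their proofs occupy \S\,\ref{sec:proofs}, with two elementary lemmas deferred to the Appendix.

\medskip\noindent
{\bf Notational Conventions:} Throughout, $0<\e\le 1/3$ and $\lambda:=\log(1/\e)$. For vectors, $|\cdot|$ is the maximum norm. Constants in $\lesssim$, $\eqsim$ and $O(\cdot)$ may depend on $m$ and on the bound $L$ in \eqref{ass}. Unless stated otherwise they depend on nothing else. We write $X\approx N$ for $\lambda^{-4}N\lesssim X\lesssim\lambda^5N$.

\section{Low-Rank Formats}\label{sec:formats}

Let $D=[0,1]^m$ and $\cY=[-1,1]^{\N}$ carry their uniform probability measures, and let $U$ be continuous on $D\times\cY$. Approximants depend on finitely many variables and may be complex valued.

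\begin{definition}
$R_\e(U)$ is the least $r$ such that $U$ is uniformly within $\e$ of a sum of $r$ products of continuous univariate functions.
\end{definition}

A {\em dimension tree} is a binary tree whose leaves are the variables. We allow {\em quantization}: a variable, mapped affinely to $[0,1]$, may first be replaced by finitely many leading binary digits and a remainder, each with its own leaf. Removing an edge splits the leaves into two groups. A function has {\em tree ranks at most $r$} if, for every edge, it is a sum of $r$ products of a function of the first group and a function of the second. This covers hierarchical tensors, tensor trains and quantized tensor trains, in any ordering of the variables \cite{Ha}.

\begin{definition}
$r_\e(U)$ is the least $r$ such that $U$ is within $\e$ in $L_2(D\times\cY)$ of a function with tree ranks at most $r$ for some dimension tree.
\end{definition}

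Clearly $r_\e(U)\le R_\e(U)$. We bound $R_\e$ from above and $r_\e$ from below.

\section{Affine Parametric Transport Equations}\label{sec:model}

Fix weights $\omega_1\ge\omega_2\ge\dots\ge0$ with $0<\sum_j\omega_j\le1$, and let $d\le\infty$ be the number of nonzero weights. On $[0,1]\times\R^m$ consider
\begin{equation}\label{pde}
\partial_tu+a\cdot\nabla_xu=f,\quad u(0,\cdot)=u_0,\qquad
a=a_0+\sum_{j\ge1}\omega_jy_ja_j,\quad f=f_0+\sum_{j\ge1}\omega_jy_jf_j .
\end{equation}
Fix $L\ge1$ and $\nu\in[0,1]$. The data are {\em admissible} if $u_0$ is $L$-Lipschitz and each $g\in\{a_j,f_j:j\ge0\}$ is a continuous function of $(t,x)$ with
\begin{equation}\label{ass}
|g|\le L,\qquad |g(t,x)-g(t,x')|\le L|x-x'|,\qquad |g(t,x)-g(t',x)|\le 2L|t-t'|^\nu .
\end{equation}
For $\nu=0$ the last condition is void. The fields in regime (R1) of \cite[\S\,3.2]{Da} are those with $\nu=0$, $a_0=0$ and $\sum_j\omega_j=1$. A different time horizon only changes $L$.

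We approximate the final state $U(x,y):=u(1,x;y)$. It is given by
\begin{equation}\label{char}
U(x,y)=u_0(z(1))+\int_0^1f(1-t,z(t);y)\,dt,\qquad \dot z=-a(1-t,z;y),\quad z(0)=x .
\end{equation}
Gronwall's inequality gives
\begin{equation}\label{lip}
|U(x,y)-U(x',y')|\lesssim |x-x'|+\sum_j\omega_j|y_j-y_j'|,
\end{equation}
and the same bound for the trajectories. The ranks will be governed by
\begin{equation}\label{neps}
n_\e:=\min\big\{n\ge1:\ \sigma_n\le\e\,n^{5/2+\nu}\big\},\qquad \sigma_n:=\sum_{j>n}\omega_j .
\end{equation}
Note that $n_\e\le\min\{d,\lceil\e^{-2/(5+2\nu)}\rceil\}\le 1/\e$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:upper}
For all weights and all admissible data,
\[
\log R_\e(U)\lesssim n_\e\,\lambda^5 .
\]
Each term of the approximant can be taken to be a multiple of a tensor product hat function in $x$ times a plane wave $e^{\ii w\cdot y}$.
\end{theorem}

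For the converse, one equation serves all accuracies at once.

\begin{theorem}\label{thm:lower}
Let $m=1$, $L=1$, $f=0$ and $u_0(x)=x$. For every weight sequence and every $\nu$ there is an admissible field with $a_0=0$ such that, for all $n=4^k$ with $k\ge k_0$,
\begin{equation}\label{lowcond}
r_\e(U)\ge e^{cn}\qquad\text{whenever}\qquad 0<\e\le c\,\omega_{n+1}\,n^{-3/2-\nu}\,k^{-10}.
\end{equation}
The constants $c>0$ and $k_0$ depend only on $\omega_1$.
\end{theorem}

Here $U$ is the characteristic field itself, so \eqref{dnn} applies to it. Letting the field act on the first coordinate gives the same statement for every $m$. The two theorems match in three senses.

\begin{cor}\label{cor:sharp}
Suprema below are taken over admissible data.
\begin{itemize}
\item[(a)] Let $\omega$ be any weight sequence with $\sum_j\omega_j=1$. If $n_\e$ exceeds an absolute constant, then $\sup\log R_\e(U)\approx n_\e$.
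\item[(b)] Let $d$ and $1/\e$ exceed an absolute constant. If the suprema also run over all weights with at most $d$ nonzero entries, then both $\sup\log r_\e(U)$ and $\sup\log R_\e(U)$ are
\[
\approx\min\big\{d,\ \e^{-2/(5+2\nu)}\big\}.
\]
\item[(c)] Let $\omega_j\eqsim j^{-\alpha}$ with $\alpha>1$. For the solution in Theorem \ref{thm:lower} and all small $\e$, both $\log r_\e(U)$ and $\log R_\e(U)$ are
\[
\approx\e^{-2/(2\alpha+3+2\nu)}.
\]
The upper estimate holds for all admissible data. The constants here depend on $\omega$.
\end{itemize}
\end{cor}

The method also applies to polynomials. Let $P_\mu$ be the orthonormal tensor product Legendre polynomials on $\cY$.

\begin{theorem}\label{thm:poly}
(a) For all weights and admissible data, $U$ is uniformly within $\e$ of a polynomial in $y$, with coefficients depending on $x$, of total degree $\lesssim\e^{-1}\lambda^4$.

(b) Let $\omega_j\eqsim j^{-\alpha}$ with $\alpha>1$. For all admissible data there is an expansion $\sum_{\mu\in\Lambda}c_\mu(x)P_\mu(y)$ with uniform error at most $\e$ and $\log|\Lambda|\lesssim\e^{-1/\alpha}\lambda^5$. For one fixed set of admissible data and all small $\e$, every such expansion with $L_2$-error at most $\e$ has $\log|\Lambda|\gtrsim\e^{-1/\alpha}\lambda^{-2}$. The constants in (b) depend on $\omega$.
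\end{theorem}

\section{Comments and Outlook}\label{sec:comments}

Take $\nu=0$. At fixed accuracy the ranks stay bounded as $d\to\infty$. Moreover, the logarithm of the number of stored coefficients is $o(d+1/\e)$, which is the growth condition that defines weak tractability \cite{NW}. On the other hand, for $m=1$ and $\e=d^{-3}$ there is a solution for which every tree format needs rank $e^{cd}$, while \eqref{dnn} gives networks of size $O(d^7\log^2d)$. For $\omega_j\eqsim j^{-\alpha}$ one may truncate at $d\eqsim\e^{-1/(\alpha-1)}$, and the worst-case costs compare as follows.
\[
\begin{array}{c|c|c}
\text{deep networks \cite{Da}}&\text{low-rank tensors}&\text{sparse Legendre expansions}\\ \hline
\rule{0pt}{15pt}\e^{-O(1)}&\exp\big(\e^{-2/(2\alpha+3)+o(1)}\big)&\exp\big(\e^{-1/\alpha+o(1)}\big)
\end{array}
\]

The independence of $d$ is not a consequence of \eqref{lip}. To see this, let $\omega_j=1/d$ with $d$ even, and take a code in $\{\pm1\}^{d/2}$ with relative distance $1/4$ and $2^p$ words, $p\gtrsim d$. On pairs of codewords prescribe the values $\pm1/8$ according to a Hadamard matrix. These extend to a function that is $1$-Lipschitz for $\sum_j\omega_j|y_j-y'_j|$. All singular values of the matrix are equal, so uniform accuracy $1/16$ needs rank at least $\frac34 2^p$.

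The exponent $5/2=1+\frac12+1$ in \eqref{neps} has three sources. Suppose that $\log r$ is about $n$. Integration in time lets us locate a trajectory within $n^{-1}$. Summability of the weights gains a Monte Carlo factor $n^{-1/2}$. Polynomials of degree about $n$ in the remaining residuals gain another factor $n^{-1}$. Theorem \ref{thm:lower} shows that nothing further can be gained.

Some questions remain. We have not closed the gap between the powers of $\lambda$, and we do not know the exponents for data that are $C^s$ in space with $s>1$. The lower bound concerns the given parametric coordinates, and it does not cover tensor networks with cycles. The upper bounds concern representation, and we do not analyze the cost of computing the approximants.

\section{Proofs for \S\,\ref{sec:main}}\label{sec:proofs}

For the upper bounds we describe a random procedure that estimates $U(x,y)$ but has only restricted access to $y$. Its expected output is a deterministic function of $y$, and this function is the approximant.

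\subsection{Some Technical Prerequisites}\label{ssec:pre}

\subsubsection{Reduction to one trajectory}

It suffices to reach accuracy $O(\e)$, because $n_{\e/C}\le\lceil C^{2/5}\rceil n_\e$. By \eqref{lip} we may discard a tail of the weights of mass at most $\e$, so we assume $d<\infty$. Also by \eqref{lip}, piecewise multilinear interpolation in $x$ at $O(\e^{-m})$ grid points has error $O(\e)$. We may therefore fix $x$. Append the integral in \eqref{char} as a further component of $z$ and translate the initial point to the origin. Then
\begin{equation}\label{ode}
U(x,y)=g(z(1;y)),\qquad \dot z=b(t,z;y),\quad z(0)=0,\qquad b=b_0+\sum_{j\ge1}\omega_jy_jb_j .
\end{equation}
Here the $b_j$ are fields on $\R^{m+1}$ satisfying \eqref{ass}, and $g$ is $(L+1)$-Lipschitz. The field $b$ is bounded by $K:=2L$ and is $K$-Lipschitz in $z$.

\subsubsection{Queries}

For a function $v$ of $y$, let $\#v$ be the least number of plane waves $e^{\ii w\cdot y}$, $w\in\R^d$, whose span contains $v$. This count is subadditive and submultiplicative.

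A {\em query} is a finite family $(p_o)$ of nonnegative functions on $\cY$ with $\sum_op_o=1$. At the parameter $y$ it returns the outcome $o$ with probability $p_o(y)$. Its {\em cost} is $\log\sum_o\#p_o$. For example, drawing from a fixed distribution on $S$ points costs at most $\log S$.

Queries may be chained, each being chosen in view of the earlier outcomes. Probabilities multiply along the branches. By induction, the chain is a query whose cost is at most the largest sum of costs along a branch. Arbitrary computations with outcomes are free. If a number $c_o$ is output for each final outcome, then the expected output satisfies
\begin{equation}\label{expect}
\log\#\Big(\sum_oc_op_o\Big)\le\text{cost}.
\end{equation}

\begin{lemma}\label{lem:query}
Let $v:\cY\to[-B,B]$ and $\eta>0$. There are queries of the following two kinds which, for every $y$, return a number of modulus at most $\pi B$ that is within $\eta$ of $v(y)$ with probability at least $1-\e^3$.
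\begin{itemize}
\item[(a)] If $v$ is affine, a query of cost $\lesssim\lambda\log(2+B/\eta)$.
\item[(b)] For any $v$, a query whose probabilities are polynomials in $v$ of degree at most $\Delta$, where $\Delta\lesssim\lambda B/\eta$. Its cost is at most $\Delta\log(2+2\#v)$. We call $\Delta$ its degree.
\end{itemize}
\end{lemma}

The proof is in the Appendix. The bound $|v|\le B$ is needed on all of $\cY$, including parameters for which the earlier outcomes were unlikely. This is the reason for the clipping in \eqref{G} below.

\subsubsection{Inexact fixed-point iterations}

Let $\cW$ be the compact set of $2K$-Lipschitz curves $w:[0,1]\to\R^{m+1}$ with $w(0)=0$. Let $G(t,\xi)$ be continuous and $K$-Lipschitz in $\xi$, with $|G|\le\delta\le2K$. Put $\Phi w(t):=\int_0^tG(s,w(s))\,ds$. An {\em inexact step} from $w\in\cW$ obtains estimates of $\Phi w(i/N)$, $0\le i\le N$, joins them by a polygon, and passes to an element of $\cW$ nearest to this polygon in the uniform norm.

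\begin{lemma}\label{lem:picard}
Perform $\lceil\log_2(1/\e)\rceil$ inexact steps, starting from $w=0$. If all estimates have error at most $\eta$, then the result is uniformly within $O(\e+\eta+\delta/N)$ of the fixed point of $\Phi$.
\end{lemma}

\begin{Proof}
The curve $\Phi w$ lies in $\cW$ and is $\delta$-Lipschitz. So the polygon is within $\eta+\delta/N$ of $\Phi w$, and the next iterate is within twice that distance. The claim follows because $\Phi$ contracts by the factor $1/2$ in the norm $\sup_te^{-2Kt}|w(t)|$.
\end{Proof}

\subsubsection{Locating a trajectory}

\begin{lemma}\label{lem:coarse}
Let $1\le n\le1/\e$. There is a query of cost $\lesssim n\lambda^4$ that returns a curve $\hat z\in\cW$ such that, for every $y$, with probability $1-O(\e)$,
\[
\|z(\cdot;y)-\hat z\|_\infty\lesssim\sigma_nn^{-3/2-\nu}+\e .
\]
\end{lemma}

\begin{Proof}
Apply Lemma \ref{lem:picard} with $G=b(\cdot,\cdot;y)$ and $N=\lceil1/\e\rceil$. It is enough, for a given $w\in\cW$, to estimate one component of $\Phi w$ at all points $t_i=i/N$ with the stated error, at cost $O(n\lambda^3)$ and with failure probability $O(\lambda\e^2)$.

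Let $\Gamma_j(t)$ be that component of $\int_0^tb_j(s,w(s))\,ds$. Let $I_n$ denote piecewise linear interpolation at the points $l/n$, and put $\gamma_j:=\Gamma_j-I_n\Gamma_j$. On an interval of length $1/n$ the derivative $\Gamma_j'$ oscillates by $O(n^{-\nu})$. Hence $\|\gamma_j\|_\infty\lesssim n^{-1-\nu}$. With the inner product $\langle y,y'\rangle:=\sum_{n<j\le d}\omega_jy_jy'_j$ on the remaining coordinates, the quantity to be estimated is
\[
\Gamma_0(t)+\sum_{1\le j\le n}\omega_jy_j\Gamma_j(t)+I_n\Big[\sum_{j>n}\omega_jy_j\Gamma_j\Big](t)+\langle y,\gamma(t)\rangle .
\]
The first term is known. The next two are determined within $O(\e)$, for all $t$, by $2n$ queries of type (a) with $\eta=\e$. These ask for $y_1,\dots,y_n$ and for the nodal values of the bracket.

For the last term, the norm induced by $\langle\cdot,\cdot\rangle$ satisfies $\|y\|^2\le\sigma_n$ and $\|\gamma(t)\|^2\lesssim\sigma_nn^{-2-2\nu}$. Let $e_1,\dots,e_q$, $q\le N$, be an orthonormal basis of the span of the $\gamma(t_i)$. Put $\psi:=\sum_ls_le_l$, where the random signs $s_l$ have the same mixed moments up to order four as independent symmetric signs. By Carath\'eodory's theorem their distribution can be supported on at most $(q+1)^4$ points, so one draw costs $O(\lambda)$. The variable $X_i:=\langle y,\psi\rangle\langle\psi,\gamma(t_i)\rangle$ satisfies
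\[
\E X_i=\langle y,\gamma(t_i)\rangle,\qquad
\E X_i^2\le\big(\E\langle y,\psi\rangle^4\,\E\langle\psi,\gamma(t_i)\rangle^4\big)^{1/2}\le3\|y\|^2\|\gamma(t_i)\|^2 .
\]
By Chebyshev's inequality, the mean of $n$ independent copies is within $O(\sigma_nn^{-3/2-\nu})$ of $\E X_i$ with probability at least $5/6$. The median of $O(\lambda)$ such means has this accuracy with probability at least $1-\e^3$. We use the same $O(n\lambda)$ draws of $\psi$ for all $i$ and take a union bound.

The parameter enters $X_i$ only through the linear form $\langle y,\psi\rangle$, which does not depend on $i$ and is bounded by $\sqrt N$. For each draw we obtain it by a query of type (a) with $\eta=\e^2$, at cost $O(\lambda^2)$. When these queries succeed, every $X_i$, and hence every median, is perturbed by $O(\e^2\sqrt N)=O(\e)$. The total cost is $O(n\lambda^3)$, and the failure probability is $O((N+n\lambda)\e^3)=O(\lambda\e^2)$.
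\end{Proof}

\subsubsection{Equations with a small right-hand side}

\begin{lemma}\label{lem:fine}
Let $\e\le\delta\le2K$. For each $y$ let $G(t,\xi;y)$ be continuous, $K$-Lipschitz in $\xi$ and bounded by $\delta$, and let $\dot\rho=G(t,\rho;y)$, $\rho(0)=0$. Let $\cV$ be a class of real functions on $\cY$. Assume that, for every $w\in\cW$ and every interval $I\subset[0,1]$, each component of
\begin{equation}\label{avg}
y\mapsto\frac1{|I|}\int_IG(t,w(t);y)\,dt
\end{equation}
is uniformly within $\e$ of an element of $\cV$. Then there is a chain of queries of type (b) to elements of $\cV$, with degrees summing to $O(\lambda^4\delta/\e)$ along every branch, with the following property. It returns a vector of size at most $2K$ which, for every $y$, is within $O(\e)$ of $\rho(1;y)$ with probability $1-O(\e)$.
\end{lemma}

\begin{Proof}
Use Lemma \ref{lem:picard}, where $N=2^J$ is the least power of two with $N\ge\delta/\e$. Then $J\lesssim\lambda$. Consider one step and one component. For each dyadic interval $I$ with $|I|\ge1/N$, let $v_I\in\cV$ approximate \eqref{avg}. Then $|v_I|\le2\delta$. Query $v_I$ with accuracy $\eta_I=\e/((J+1)|I|)$. The degree is $O(\lambda^2|I|\delta/\e)$. Since $\sum_I|I|=J+1$, the degrees in one step sum to $O(\lambda^3\delta/\e)$.

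Every interval $[0,i/N]$ is a union of at most $J+1$ nonoverlapping intervals $I$. Summing $|I|$ times the estimate of $v_I$ over them gives $\Phi w(i/N)$ with error at most $\sum|I|(\e+\eta_I)\le2\e$. There are $O(\lambda)$ steps and $O(\lambda/\e)$ queries in all, each failing with probability at most $\e^3$. Return the last iterate at $t=1$.
\end{Proof}

\subsection{Proof of Theorem \ref{thm:upper}}

{\em Step 1 -- an equation for the residual:} Run Lemma \ref{lem:coarse} with $n=n_\e$. By \eqref{neps}, with probability $1-O(\e)$ its outcome satisfies
\begin{equation}\label{good}
\|z(\cdot;y)-\hat z\|_\infty\le\delta_0:=C_1n\e
\end{equation}
for a constant $C_1\ge1$. Given any outcome $\hat z$, put
\[
z_1(t;y):=\int_0^tb(s,\hat z(s);y)\,ds .
\]
This is affine in $y$. We do not estimate this curve, but keep it inside the nonlinearity. Let $\Pi$ be componentwise clipping to $[-\delta_0,\delta_0]$, and define
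\begin{equation}\label{G}
G(t,\xi;y):=b\big(t,\hat z(t)+\Pi(z_1(t;y)-\hat z(t)+\xi);y\big)-b(t,\hat z(t);y).
\end{equation}
For {\em all} $y$, this field is $K$-Lipschitz in $\xi$ and bounded by $\delta:=\min\{K\delta_0,2K\}$. If \eqref{good} holds, then $z-z_1$ solves $\dot\rho=G(t,\rho;y)$, $\rho(0)=0$, because the clipping is inactive along it. By uniqueness, $z(1;y)=z_1(1;y)+\rho(1;y)$ in that case.

\medskip\noindent
{\em Step 2 -- averages of $G$ need few waves:} We verify the hypothesis of Lemma \ref{lem:fine} for the class $\cV$ of real functions with $\log(2+2\#v)\le C_2\lambda$, where $C_2$ is a suitable constant. Fix $w\in\cW$ and $I$. The curve $\zeta(t;y):=z_1(t;y)-\hat z(t)+w(t)$ is affine in $y$, bounded by $5K$, and $5K$-Lipschitz in $t$. Split $I$ into $O(1/\e)$ equal pieces $I'$, and freeze $\zeta$ at a point $t_{I'}$ of each. With enough pieces this changes \eqref{avg} by at most $\e/3$. The average over $I'$ is then $h(\zeta(t_{I'};y);y)$, where
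\[
h(\xi;y):=\frac1{|I'|}\int_{I'}\big[b(t,\hat z(t)+\Pi\xi;y)-b(t,\hat z(t);y)\big]\,dt
\]
is $K$-Lipschitz in $\xi$ and affine in $y$.

Extend $h(\cdot;y)$ from $[-5K,5K]^{m+1}$ to a periodic function by reflection. Its tensor product Fej\'er mean of a suitable order $O(\e^{-2})$ has error at most $\e/3$. This mean has $\e^{-O(1)}$ terms, with coefficients that are complex affine functions of $y$. Substituting $\xi=\zeta(t_{I'};y)$ turns each exponential into a multiple of a plane wave. For a real linear form $\ell$ we have $\sin(\tau\ell)/\tau\to\ell$ uniformly on $\cY$ as $\tau\to0$. So each coefficient can be replaced by a sum of five plane waves, with total error at most $\e/3$. Averaging over the pieces and taking real parts gives the required elements of $\cV$.

\medskip\noindent
{\em Step 3 -- conclusion:} Since $\delta/\e\lesssim n$, Lemma \ref{lem:fine} and Lemma \ref{lem:query}(b) estimate $\rho(1;y)$ at cost $O(n\lambda^5)$. A further $m+1$ queries of type (a) estimate $z_1(1;y)$ within $\e$. Let $Z$ be the sum of the two estimates. Always $|Z|\lesssim1$, and with probability $1-O(\e)$ we have $|Z-z(1;y)|\lesssim\e$. Therefore
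\[
|\E\,g(Z)-U(x,y)|\lesssim\e\qquad\text{for every }y .
\]
By \eqref{expect}, $\E\,g(Z)$ is a combination of $\exp(O(n\lambda^5))$ plane waves. Plane waves and tensor product hat functions are products of univariate functions, so interpolation in $x$ completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof constants may depend on $\omega_1$, and $k$ is sufficiently large. The flow will first accumulate a quadratic form in the parameters and then take its sine.

Let $n=4^k$ and identify $\{1,\dots,n\}$ with $\mathbb F_2^{2k}$. Put
\[
H_{ij}:=n^{-1/2}(-1)^{i\cdot j},\qquad \tau_i:=(-1)^{i_1i_2+\dots+i_{2k-1}i_{2k}},\qquad Q:=H\,{\rm diag}(\tau)\,H .
\]
The matrix $Q$ is symmetric and orthogonal. All its entries equal $\pm n^{-1/2}$, because $\sum_{p,p'\in\mathbb F_2}(-1)^{pp'+ps+p's'}=\pm2$ for all $s,s'\in\mathbb F_2$. The next lemma is proved in the Appendix.

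\begin{lemma}\label{lem:spec}
There is an absolute $c_0>0$ with the following property for large $n$. Let $A,B$ partition $\{1,\dots,n\}$ with $|A|,|B|\ge n/3$, and let $\frac14\le|\beta|\le1$. Then the kernel $\exp(\ii\beta s_A^{\top}Q_{AB}s_B)$ has operator norm at most $e^{-c_0n}$ from $L_2(\{\pm1\}^B)$ to $L_2(\{\pm1\}^A)$, with uniform probability measures.
\end{lemma}

\noindent
{\em Step 1 -- the field:} We specify $b(t,x;y)=-a(1-t,x;y)$. By \eqref{char}, $U(x,y)$ is the position at time one of the trajectory of $b$ starting at $x$. Fix $k$ with $\omega_{n+1}>0$, write $Y=(y_2,\dots,y_{n+1})$, and set
\[
\ell:=\frac{\omega_{n+1}}{n^{1/2+\nu}k^2},\qquad h:=\frac{2\omega_1\ell}{nk^6},\qquad
\eta_i:=\frac{(HY)_i}{k},\qquad \kappa:=\frac{\omega_1y_1}{nk^4}.
\]
Let $\phi$ be the $6$-periodic function that equals $\xi^2$ on $[-3,3]$. The autonomous fields
\[
S_i:=\ell\eta_i,\qquad V_i(x):=\tau_i\kappa\ell\,\phi(x/\ell),\qquad W(x):=\omega_1y_1k^{-1}h\sin(x/h)
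\]
are linear in $y$. Divide $[0,\frac12]$ into $6n$ equal slots. Assign to them, for $i=1,\dots,n$ in turn, the block
\begin{equation}\label{block}
S_i,\quad V_i,\quad -2S_i,\quad V_i,\quad S_i,\quad -2V_i .
\end{equation}
Assign $W$ to the slot $[\frac12,1]$. On each slot multiply the field by the tent function $p(t)$ that has integral one and vanishes at the ends. The flow across a slot is then the time-one flow of its field.

We check \eqref{ass}. On the short slots $p\lesssim n$ and $|p'|\lesssim n^2$, which gives a $\nu$-H\"older constant $O(n^{1+\nu})$, also across slots. The coefficient of $\omega_jy_j$ in $S_i$ is a constant of modulus at most $n^{-1-\nu}k^{-3}$. The coefficient of $\omega_1y_1$ in $V_i$ has size $O(\ell n^{-1}k^{-4})$ and Lipschitz constant $O(n^{-1}k^{-4})$. In $W$ it has size $h/k$ and Lipschitz constant $1/k$. So all resulting coefficients have size and H\"older constant $O(k^{-3})$, and spatial Lipschitz constant $O(k^{-1})$.

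Multiply this field by a cutoff with values in $[0,1]$ that vanishes outside $J_k:=[\frac1{k+1},\frac1k]$, equals one on the middle half of $J_k$, and has slope $O(k^2)$. All three constants are then $O(1/k)$. Let $b$ be the sum of these fields over all $k\ge k_0$ with $\omega_{4^k+1}>0$. The intervals $J_k$ do not overlap, so $b$ is admissible with $L=1$ if $k_0$ is large.

\medskip\noindent
{\em Step 2 -- the flow:} Let $X_k$ be the set of $x$ in the middle third of $J_k$ with ${\rm dist}(x/\ell,6\mathbb Z)\le1$. Its measure is $\gtrsim k^{-2}$. The translations in each block cancel and $|\eta_i|\le\sqrt n/k$, so a trajectory starting in $X_k$ stays within $O(k^{-3})$ of its initial point. It therefore stays where the cutoff equals one.

In the variable $\xi=x/\ell$, the time-one flow of $V_i$ is $\xi\mapsto\xi+\tau_i\kappa\phi(\xi)+O(\kappa^2)$. Since $\phi$ is bounded and Lipschitz, the block \eqref{block} acts as
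\[
\xi\mapsto\xi+\tau_i\kappa\big[\phi(\xi+\eta_i)+\phi(\xi-\eta_i)-2\phi(\xi)\big]+O(\kappa^2).
\]
In particular, between blocks $\xi$ is within $O(n|\kappa|)=O(k^{-4})$ of its initial value. Suppose that $x\in X_k$ and $\max_i|\eta_i|\le1$. Then all three arguments lie on one parabolic arc of $\phi$, and the bracket equals $2\eta_i^2$. With $q(Y):=Y^\top QY=k^2\sum_i\tau_i\eta_i^2$, the position at time $\frac12$ is
\[
x+2\ell\kappa k^{-2}q(Y)+O(\ell n\kappa^2)=x+hy_1q(Y)+O(hk^{-2}).
\]
The time-one flow of $W$ is $x'\mapsto x'+W(x')+O(hk^{-2})$. Put
\[
\theta:=x/h+y_1q(Y),\qquad \mu:=\omega_1h/k=2\omega_1^2\,\omega_{n+1}\,n^{-3/2-\nu}k^{-9},
\]
and define the remainder $E$ by
\begin{equation}\label{expansion}
U(x,y)=x+hy_1q(Y)+\mu\,(y_1\sin\theta+E).
\end{equation}
We have shown that $E=O(1/k)$ if $x\in X_k$ and $\max_i|\eta_i|\le1$. For arbitrary $Y$ we still have $|U-x|\lesssim\ell k^{-4}$ and $|q(Y)|\le n$, so $E=O(nk^3)$. By Hoeffding's inequality, $\max_i|\eta_i|>1$ has probability at most $2ne^{-k^2/2}$. As $n=4^k$, the $L_2$-norm of $E$ in $Y$ tends to zero as $k\to\infty$, uniformly in $x\in X_k$ and $y_1$.

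\medskip\noindent
{\em Step 3 -- the ranks:} Let $v$ have tree ranks at most $r$ and $\|U-v\|_{L_2}\le\e$, with $\e$ as in \eqref{lowcond}. Thus $\e\lesssim c\mu/k$. Write $Y=s/2+\zeta$, where $s\in\{\pm1\}^n$ records the leading binary digits and $\zeta\in[-\frac12,\frac12]^n$ records the others. These two vectors are independent.

Mark the $n$ leaves that contain the signs $s_j$. Any that are missing can be added without increasing the ranks. Descend from the root, always into a child with the larger number of marked leaves, until at most $2n/3$ remain. The last edge splits the signs into sets $A,B$ with $|A|,|B|\ge n/3$. When all variables other than $s$ are fixed, $v$ is a matrix in $(s_A,s_B)$ of rank at most $r$, and $x+hy_1q(Y)$ is one of rank at most $n+2$. Hence
\[
\tilde v:=\frac{v-x-hy_1q(Y)}{\mu y_1}
\]
has rank at most $r+n+2$.

The set $\{x\in X_k,\ y_1\ge\frac12\}$ has measure $\gtrsim k^{-2}$. By \eqref{expansion}, the mean of $|\tilde v-\sin\theta|^2$ over this set is less than $\frac14$ if $c$ is small and $k$ is large. So we can fix all variables other than $s$, with $y_1\ge\frac12$, in such a way that $\E_s|\tilde v-\sin\theta|^2\le\frac14$. Now
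\[
\theta=\theta_A(s_A)+\theta_B(s_B)+\tfrac12y_1\,s_A^\top Q_{AB}s_B
\]
with real functions $\theta_A,\theta_B$. By Lemma \ref{lem:spec}, the kernels $e^{\pm\ii\theta}$ and $e^{2\ii\theta}$ have operator norm at most $e^{-c_0n}$. Consequently every singular value of the kernel $\sin\theta$ is at most $e^{-c_0n}$, and the sum of their squares is $\E_s\sin^2\theta\ge\frac12(1-e^{-c_0n})$. The Eckart--Young theorem gives
\[
\tfrac14\ge\tfrac12(1-e^{-c_0n})-(r+n+2)\,e^{-2c_0n}.
\]
Thus $r\ge e^{c_0n}$ for large $n$.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:sharp}}

The upper bounds follow from Theorem \ref{thm:upper} and \eqref{neps}. In (c) we use $\sigma_n\eqsim n^{1-\alpha}$. For the lower bounds let $c'\le\frac12$ be a small positive constant.

In (c), let $n=4^k$ be the largest power of four not exceeding $c'\lambda^{-4}\e^{-2/(2\alpha+3+2\nu)}$. In (b), let it be the largest one not exceeding $\min\{d-1,\,c'\lambda^{-4}\e^{-2/(5+2\nu)}\}$, and take $\omega_1=\frac12$ and $\omega_2=\dots=\omega_{n+1}=\frac1{2n}$. In both cases $k\le\lambda$, and the condition in \eqref{lowcond} holds.

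In (a), put $N=n_\e-1$, so that $\sigma_N>\e N^{5/2+\nu}$. Let $n=4^k$ be the largest power of four not exceeding $c'N/\log^4N$. Split the parameter indices into $n+1$ groups: the odd indices, and the $n$ even residue classes modulo $2n$. By monotonicity the first group has mass $M_1\ge\frac12$, and each other group has mass
\[
M_i\ge\sum_{l\ge1}\omega_{2nl}\ge\frac{\sigma_{2n}}{2n}.
\]
Let $a'_i$ and $U'$ be given by Theorem \ref{thm:lower} for the weights $\omega_1'=\frac12$ and $\omega'_2=\dots=\omega'_{n+1}=\sigma_{2n}/(2n)$. Put $a_j:=(\omega_i'/M_i)a_i'$ for $j$ in the $i$th group. These data are admissible. On parameters that are constant within each group, $U$ reduces to $U'$, and a product of univariate functions remains such a product. So $R_\e(U)\ge r_\e(U')$. Finally,
\[
\omega'_{n+1}n^{-3/2-\nu}k^{-10}\ge\tfrac12\e\,(N/n)^{5/2}(\log N)^{-10}\ge\tfrac12(c')^{-5/2}\e .
\]
Hence \eqref{lowcond} applies, and $\log R_\e(U)\gtrsim n\gtrsim n_\e\lambda^{-4}$.\hfill$\Box$

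\subsection{Proof of Theorem \ref{thm:poly}}

{\em Upper bounds:} Use the reduction \eqref{ode}. Fix $n\ge0$ and $y^\circ=(y_1,\dots,y_n,0,\dots)$, and let only the parameters $y_j$, $j>n$, vary. Put $\hat z:=z(\cdot;y^\circ)$. Then $\|z(\cdot;y)-\hat z\|_\infty\le C\sigma_n$. Let $\Pi$ be clipping at this level. The difference $z-\hat z$ solves the equation with right-hand side
\[
G(t,\xi;y):=b(t,\hat z(t)+\Pi\xi;y)-b(t,\hat z(t);y^\circ).
\]
This field is affine in the free parameters and bounded by $\min\{O(\sigma_n),2K\}$. Apply Lemma \ref{lem:fine} with $\cV$ the affine functions, and call its output $\hat\rho$. Then $\E\,g(\hat z(1)+\hat\rho)$ is within $O(\e)$ of $U(x,y)$. It is a polynomial in the free parameters of total degree at most $\Delta\lesssim(1+\sigma_n/\e)\lambda^4$. The case $n=0$ proves (a).

For (b), truncate at $d\eqsim\e^{-1/(\alpha-1)}$ and take $n=\lceil\e^{-1/\alpha}\rceil$, so that $\Delta\lesssim n\lambda^4$. In $y_1,\dots,y_n$ apply the tensor product Bernstein operator of coordinate degree $M=\lceil\e^{-2}\rceil$. By \eqref{lip} its error is $\lesssim M^{-1/2}\sum_j\omega_j\le\e$. It forms convex combinations of nodal values, so we may replace these by the polynomials just constructed. The result lies in a downward closed polynomial space, independent of $x$, of dimension at most $(M+1)^n(d+1)^\Delta=\exp(O(n\lambda^5))$. Such a space is spanned by Legendre polynomials.

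\medskip\noindent
{\em Lower bound:} It suffices to treat $m=1$. Take $f=0$, $a=\sum_j\omega_jy_j$, and the $1$-Lipschitz function
\[
u_0(x)=\frac1{4\pi}\sum_{k\ge1}k^{-2}2^{-k}\cos(2\pi2^kx).
\]
The Fourier coefficient of $U(\cdot,y)$ at frequency $2^k$ is $(8\pi k^22^k)^{-1}\prod_je^{-\ii t_jy_j}$, where $t_j=2\pi2^k\omega_j$. A univariate Legendre polynomial is even or odd. So for $t\ge1$ the squared modulus of its inner product with $e^{-\ii ty}$ is at most
\[
\max\{\E\cos^2ty,\ \E\sin^2ty\}\le\tfrac12+\tfrac1{4t}\le\tfrac34 .
\]
For large $k$ there are $n\gtrsim2^{k/\alpha}$ indices with $t_j\ge1$. The product has norm one, and each of its Legendre coefficients has squared modulus at most $(3/4)^n$. By Parseval's identity, $L_2$-error at most $\e$ forces
\[
\e^2\ge(8\pi k^22^k)^{-2}\big(1-|\Lambda|(3/4)^n\big).
\]
Take the largest $k$ with $16\pi k^22^k\e\le1$. Then $\log|\Lambda|\gtrsim n\gtrsim\e^{-1/\alpha}\lambda^{-2}$.\hfill$\Box$

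\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem:query}.}
If $\eta\ge B$, return zero. Otherwise put $M=\lceil8\pi B/\eta\rceil$ and
\[
F(\varphi):=\Big|\frac1M\sum_{l=0}^{M-1}e^{\ii l\varphi}\Big|^2 .
\]
Let $\varphi_o$ run through the $M$ multiples of $2\pi/M$ in $(-\pi,\pi]$. The function $F$ is a nonnegative trigonometric polynomial of degree $M-1$ with $\sum_oF(\varphi-\varphi_o)=1$. Also $F(\varphi)\le\pi^2/(M\varphi)^2$ for $|\varphi|\le\pi$. So the nodes at circular distance more than $8\pi/M$ from $\varphi$ contribute at most $\frac12\sum_{l\ge4}l^{-2}\le\frac16$ to that sum.

For (a), take $p_o=F(v/B-\varphi_o)$ and return $B\varphi_o$. This costs at most $\log(2M^2)$. No wrap-around occurs within distance $8\pi/M<1$ of $v/B\in[-1,1]$.

For (b), write $v/B=\cos\varphi$, take $p_o=\frac12[F(\varphi-\varphi_o)+F(-\varphi-\varphi_o)]$, and return $B\cos\varphi_o$. Being even in $\varphi$, each $p_o$ is an algebraic polynomial in $v$ of degree less than $M$. The cost is at most $\log\big(M(1+\#v)^M\big)\le M\log(2+2\#v)$.

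In both cases the error is at most $\eta$ with probability at least $\frac56$. By Hoeffding's inequality, the median of an odd number $T$ of repetitions fails with probability at most $e^{-2T/9}$. Choose $T\eqsim\lambda$ so that this is at most $\e^3$, and put $\Delta=TM$.\hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:spec}.}
We use the following inequality \cite[Theorem 5.3]{BLM}. Let $S$ be a real function on a discrete cube $\{\pm1\}^p$ with uniform measure. If at every point the squares of its increments under single sign changes sum to at most $V$, then $\mathbb P(S<\E S-t)\le e^{-t^2/V}$ for $t>0$.

Let $T$ be the operator in the lemma. For $s,s'\in\{\pm1\}^A$ put $X:=\beta Q_{AB}^\top(s-s')$ and $S:=\sum_{j\in B}\sin^2X_j$. The kernel of $TT^*$ is $\prod_{j\in B}\cos X_j$. Bounding the norm of $TT^*$ by its Hilbert--Schmidt norm gives
\[
\|T\|^4\le\E_{s,s'}\prod_{j\in B}\cos^2X_j\le\E\,e^{-S}.
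\]
Since $|Q_{ij}|=n^{-1/2}$, we have
\[
\E\cos2X_j=\big(\cos(2\beta/\sqrt n)\big)^{2|A|}\le e^{-4\beta^2|A|/n}\le e^{-1/12}.
\]
Therefore $\E S\ge\frac n6(1-e^{-1/12})\ge n/80$.

Regard $S$ as a smooth function on $\R^{2|A|}$. As $Q$ is orthogonal, the map $(s,s')\mapsto X$ has Euclidean norm at most $\sqrt2$. Hence $\sum_i(\partial_iS)^2\le2n$. Also $|\partial_i^2S|\le2$. By Taylor's formula a sign change in coordinate $i$ alters $S$ by at most $2|\partial_iS|+4$, so we may take $V=80n$. With $t=n/160$ we obtain
\[
\E\,e^{-S}\le e^{-n/160}+\exp\big(-n/(80\cdot160^2)\big),
\]
which proves the lemma.\hfill$\Box$

\end{document}
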